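# A Sharp Threshold for Replacing Random Walks by Independent Examples, Assuming Subexponential Obfuscation and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elbaz, Lee, Servedio and Wan showed that if one-way functions exist, then some concept class over $\{0,1\}^n$ is efficiently learnable from a random walk but not from independent uniform examples. We determine how many independent examples such a separation can withstand. Assuming subexponentially secure indistinguishability obfuscation and one-way functions, we construct a class that is exactly learnable from a random walk in polynomial time, while no $2^{O(n)}$-time algorithm given $2^n/n$ independent examples achieves expected error below $1/2-1/n$.

This is optimal, including the leading constant. Unconditionally, for every constant $\gamma>0$, every class that is efficiently learnable from a random walk is learnable to inverse-polynomial error from $(1+\gamma)2^n/n$ independent examples in time $2^n\mathrm{poly}(n)$.

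The same threshold governs polynomial-time learning from a membership oracle that answers only on a random set of points. An answer rate of $(1+\gamma)/n$ suffices to simulate the walk, and under the assumptions above a rate of $1/n$ does not.

## 1 Introduction

A learner who watches a random walk sees the labels of a connected piece of the domain. A learner who receives independent examples sees the labels of scattered points. Under cryptographic assumptions, the first learner can solve problems that the second cannot. As the second learner collects more data, however, the scattered points begin to join up, and the advantage must eventually disappear.

We locate the point at which this happens. Assuming subexponentially secure obfuscation and one-way functions, it is the site percolation threshold of the hypercube.

### 1.1 Background

Bartlett, Fischer and Höffgen [5] introduced learning from a random walk on $\{0,1\}^n$. Bshouty, Mossel, O'Donnell and Servedio [10] learned DNF formulas in this model, and showed that it is weaker than the membership query model if one-way functions exist. Recently, Cornacchia, Mikulincer and Mossel [12] showed that stochastic gradient descent learns juntas efficiently from random walks.

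Our starting point is the theorem of Elbaz, Lee, Servedio and Wan [13] that any one-way function separates the Random Walk model from uniform distribution learning. Awasthi, Feldman and Kanade [3] gave a related construction for local membership queries. The learner of [13] uses only pairs of adjacent points. By the birthday paradox, their class is therefore learnable to inverse-polynomial error from $2^{n/2}\mathrm{poly}(n)$ independent examples in comparable time, however strong the one-way function is. We know of no earlier separation that survives beyond the birthday bound.

A second way to scatter the available labels is the *incomplete membership oracle* of Angluin and Slonim [1], which answers only on a fixed random subset of the domain. With equivalence queries, monotone DNF can be learned at any inverse-polynomial answer rate [9]. In general, though, missing answers make membership queries weaker [14, 22]. We ask what answer rate is needed to match a random walk.

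### 1.2 Our Results

Our main construction withstands a $1/n$ fraction of the entire truth table.

**Theorem 1.** *Assume that subexponentially secure indistinguishability obfuscation and one-way functions exist. For every constant $a\ge1$ there are a concept class $\mathcal C$ of polynomial-size circuits and a distribution over each $\mathcal C_n$ with the following properties.*

1. *In the Random Walk model, a circuit equivalent to the target can be found with probability $1-\delta$ in time $\mathrm{poly}(n,1/\delta)$.*
2. *For large $n$, every algorithm running in time $2^{O(n^a)}$ has expected error at least $1/2-1/n$ on a random target if it is given either*
   - *(i) $2^n/n$ independent uniform examples, or*
   - *(ii) an incomplete membership oracle with answer rate $1/n$, together with $2^{n/2}$ independent uniform examples.*

Neither $2^n/n$ nor the rate $1/n$ can be increased by any constant factor.

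**Theorem 2.** *Let $\gamma>0$ be a constant, and let $\mathcal C$ be PAC learnable in polynomial time in the Random Walk model. For large $n$ and all $\epsilon,\delta\ge2^{-n^{1/7}}$, the class $\mathcal C$ is learnable to error $\epsilon$ with probability $1-\delta$*

- *(i) from $(1+\gamma)2^n/n$ independent uniform examples, in time $2^n\mathrm{poly}(n)$;*
- *(ii) from an incomplete membership oracle with answer rate $(1+\gamma)/n$, in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.*

Theorem 2 uses no assumption. It follows from a polynomial-time algorithm that draws a walk inside a random set of density $(1+\gamma)/n$. Averaged over the set, this walk is statistically close to an unrestricted random walk.

Without obfuscation we obtain the optimal exponent, though not the exact threshold.

**Theorem 3.** *Assume that subexponentially secure one-way functions exist. For every constant $a\ge1$ there is a class $\mathcal G$ that is PAC learnable in polynomial time in the Random Walk model and has the following property. For some $m=2^{n-O(n\log\log n/\log n)}$ and large $n$, every $2^{O(n^a)}$-time algorithm given $m$ independent uniform examples of a random target has expected error at least $1/2-2^{-n/\log n}$.*

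Both separations are computational. The concepts have polynomial-length descriptions, so polynomially many examples suffice given unlimited time.

Several of our tools come from earlier work. The density $1/n$ is where a random subset of the hypercube acquires a giant component [8]. Berger and Peres [6] and Arias-Castro et al. [2] studied when a path planted in a random scenery is detectable, and on trees [6] identifies the threshold through the branching number. We use the second-moment method of [6]. Planting a structure and resampling it from its posterior is used by Mossel, Niles-Weed, Sun and Zadik [20] to prove the spread lemma. Here we need an efficient sampler and the sharp constant, for walks much longer than the mixing time.

On the cryptographic side we use punctured programming [21], the input-by-input hybrid of [11], and a hashing argument from [7, 18]. Theorem 3 uses the chain of seeds from [13].

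Section 2 fixes definitions. Sections 3 and 4 prove Theorems 3 and 1, and Section 5 proves Theorem 2.

## 2 Preliminaries

### 2.1 Notation

Logarithms are base 2, $\mathrm{dist}$ is Hamming distance, and $n$ is always sufficiently large. Parameters other than $n$ and $a$ are local to their section unless stated otherwise.

An *$\ell$-step walk* is a sequence $w=(w_0,\dots,w_\ell)$ in $\{0,1\}^n$ in which consecutive points are adjacent. Its set of vertices is $R(w)$. A *path* is a walk with distinct vertices. A *random walk* flips a uniformly random coordinate at each step, and it is *stationary* if it starts at a uniform point. A *$p$-random set* contains each point independently with probability $p$. Distances between distributions are total variation distances.

### 2.2 Learning Models

Error is measured under the uniform distribution, and hypotheses are Boolean circuits. In the *Random Walk model* the learner sees the successive points of a stationary random walk, labelled by the target $f$. Polynomial-time PAC learning means reaching error $\epsilon$ with probability $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.

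An *incomplete membership oracle with answer rate $p$* draws a $p$-random set $S$ once. On query $x$ it returns $f(x)$ if $x\in S$, and "?" otherwise.

The following fact is standard (compare [10, 13]).

**Fact 1.** *A Random Walk learner can generate independent labelled stationary walks, at an expected extra cost of $O(n\log n)$ examples per walk.*

*Proof.* Between walks, repeatedly toss a fair coin. On heads, take a step and mark the flipped coordinate. On tails, stay put and mark a uniformly random coordinate. Each round rerandomizes the marked coordinate. Once all coordinates are marked, the current point is uniform and independent of the earlier walks. ∎

**Fact 2.** *Let $X$ be a random walk, $1\le k\le n/48$ and $t-s\ge2k$. Then*
$$\Pr[\mathrm{dist}(X_s,X_t)\le k]\le(48k/n)^{k/2}.$$

*Proof.* On this event, the distance to $X_s$ is at most $3k$ throughout the last $2k$ steps before time $t$, and at least $k/2$ of these steps decrease it. A step taken at distance at most $3k$ decreases the distance with probability at most $3k/n$. A union bound over sets of steps gives $4^k(3k/n)^{k/2}$. ∎

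### 2.3 Background from Cryptography

A primitive is *subexponentially secure* if, for some $\alpha>0$ and all large security parameters $\kappa$, circuits of size $2^{\kappa^\alpha}$ break it with advantage at most $2^{-\kappa^\alpha}$.

An *indistinguishability obfuscator* [4] is a randomized polynomial-time algorithm $i\mathcal O$ that maps each circuit to an equivalent circuit, such that the obfuscations of equivalent circuits of equal size are indistinguishable. See [19] for a construction from subexponential forms of well-studied assumptions.

A pseudorandom function $F_K$ is *puncturable* if, for each input $j$, one can efficiently derive a key $K\{j\}$ with two properties. It evaluates $F_K$ at every input other than $j$, and $F_K(j)$ is pseudorandom given $K\{j\}$. Subexponentially secure one-way functions yield subexponentially secure puncturable pseudorandom functions [16, 18]; see [21].

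Fix the constant $a$, and put $\eta=2^{-n^{a+1}}$ for the rest of the paper. We take all security parameters to be large enough polynomials in $n$ that circuits of size $1/\eta$ have advantage at most $\eta$. A circuit is *feasible* if it has size $2^{O(n^a)}$. We write $X\approx Y$ if feasible circuits distinguish $X$ from $Y$ with advantage $O(2^{-n})$.

We need a test for a secret point that looks like a test accepting nothing. The argument follows [7, 18].

**Lemma 1.** *Assume subexponentially secure one-way functions. For some polynomial $\lambda\ge n$ there are jointly distributed $s\in\mathbb F_2^\lambda$ and polynomial-size circuits $D,D_0$ on $\lambda$ bits such that:*

1. *with probability at least $1-2^{-n}$, $D$ accepts exactly $s$ and $D_0$ accepts nothing;*
2. *$D\approx D_0$.*

*Proof.* Let $g$ be one-way on $\lambda$ bits. Choose $s$ and $r$ uniformly, put $i=n+\lceil\log|g^{-1}(g(s))|\rceil$, and choose a uniform $i\times\lambda$ binary matrix $A$. The circuit $D$ accepts $s'$ when
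$$g(s')=g(s),\qquad As'=As,\qquad\langle r,s'\rangle=\langle r,s\rangle .$$
It stores only $A$, $r$ and the three right-hand sides. The circuit $D_0$ is the same with the last stored bit complemented. Part 1 is a union bound over the preimages of $g(s)$.

Suppose that a feasible circuit distinguishes $D$ from $D_0$ with advantage $2^{-n}$. By the Goldreich–Levin theorem [17], a feasible deterministic circuit $E$ recovers $s$ from $(g(s),A,As)$ with probability $2^{-O(n)}$.

Fix $y=g(s)$ and $A$. The preimages of $y$ on which $E$ succeeds have distinct images under $A$, and $2^i\le2^{n+1}|g^{-1}(y)|$. So for uniform $v$, the probability that $E(y,A,v)$ is a preimage of $y$ is at least $2^{-n-1}$ times the conditional success probability of $E$. Guessing $i$, we invert $g$ with probability $2^{-O(n)}>\eta$, a contradiction. ∎

## 3 A Separation from One-Way Functions

To get past the birthday bound, we split each secret bit among $k$ labels in a small subcube. A walk stays in the subcube long enough to collect all of them with inverse-polynomial probability. Independent examples almost never land in one subcube $k$ times.

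### 3.1 The Concept Class $\mathcal G$

Let $k=\lceil\log n/\log\log n\rceil$ and $d=\lceil n/k\rceil$. Let $F$ be a pseudorandom function with one-bit outputs whose key length $\lambda$ is a power of two.

Write an input as $(y,i,w)$. Here $w$ has $d$ bits, $i$ has $\log\lambda$ bits and indexes a key bit, and $y$ has the remaining $J-1$ bits. We call $u=(y,i)$ the *cell* of the input. Its *level* is the position of the first 1 in $y$, or $J$ if there is none.

A concept is specified by keys $r_1,\dots,r_J$, and a random concept has independent uniform keys. Put $r_0=0^\lambda$. A cell $u=(y,i)$ of level $j$ has $k$ *shares*:
$$\sigma(u,\ell)=F_{r_j}(u,\ell)\quad(1\le\ell<k),\qquad \sigma(u,0)=r_{j-1}[i]\oplus\bigoplus_{\ell=1}^{k-1}\sigma(u,\ell).$$
The label of $(u,w)$ is $\sigma(u,|w|\bmod k)$, where $|w|$ is the Hamming weight.

### 3.2 Proof of Theorem 3

**Lemma 2.** *A feasible learner given $m=2^{n-3d}$ uniform examples of a random concept in $\mathcal G$ has expected error at least $1/2-2^{-d}$.*

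*Proof.* Consider the $m$ examples together with a labelled uniform test point. The probability that some cell contains $k$ of these points is at most
$$2^n\big((m+1)2^{d-n}\big)^k\le2^{k-n}.$$

In hybrid $j$, all shares in levels above $j$ are replaced by independent uniform bits. Hybrid $J$ is the real experiment. In hybrid $j\ge1$, the key $r_j$ is used only to evaluate $F_{r_j}$, so we may replace this function by a random one at cost $\eta$. Any $k-1$ shares of a level-$j$ cell are then uniform and independent, and different cells are independent. The result is therefore within $2^{k-n}$ of hybrid $j-1$.

In hybrid 0, the test label is independent of the learner's data unless its cell contains an example. This happens with probability at most $2^{-2d}$. The expected error is thus at least $1/2-2^{-2d}-n(\eta+2^{k-n})$. ∎

**Lemma 3.** *$\mathcal G$ is PAC learnable in polynomial time in the Random Walk model.*

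*Proof.* Fix $j<J$ and an index $i$. With probability at least $2^{-j-2}/\lambda$, a stationary walk starts in level $j+1$, with index $i$ and $|w|\le d/2$. Each of the next $k-1$ steps then flips a zero of $w$ with conditional probability at least $(d/2-k)/n\ge1/(4k)$. If all of them do, the $k$ labels are the $k$ shares of one cell, and their XOR is $r_j[i]$. The learner can recognize this event. Since $(4k)^k=\mathrm{poly}(n)$, Fact 1 lets it recover $r_j$ in expected time $2^j\mathrm{poly}(n)$.

Let $v=\lceil\log(1/\epsilon)\rceil$. If $v<J$, the keys $r_1,\dots,r_v$ determine the target outside a set of measure $2^{-v}$. Otherwise $1/\epsilon\ge2^{n/2}$, and the learner has time to collect the whole truth table. Markov's inequality turns these expected time bounds into the required guarantee. ∎

Lemmas 2 and 3 prove Theorem 3.

## 4 An Optimal Separation

We now let the concept publish an obfuscated program, the *lock*. The lock evaluates a pseudorandom function for anyone who supplies its values along a long path. A Random Walk learner has such a path, whereas a random set of density $1/n$ is very unlikely to contain one.

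This observation alone proves nothing. The adversary can guess missing labels, and indistinguishability obfuscation gives no direct guarantee for a program whose accepted inputs are merely hard to find. Nor can we disable the paths one at a time. There are about $2^nn^T$ paths with $T$ vertices, and the labels of each can be guessed with probability $2^{-T}$.

Instead, we embed one secret in all the unseen labels, so that the labels of *every* long path determine it up to a short list. All paths can then be disabled together.

### 4.1 The Concept Class $\mathcal C$

Let $F_K:\{0,1\}^n\to\{0,1\}$ be a puncturable pseudorandom function, and take $\lambda$ from Lemma 1. Put
$$c=\lceil\log(8n^2)\rceil,\qquad T=2n(2n+\lambda c).$$
For a circuit $\varphi:\{0,1\}^n\to\{0,1\}$, define
$$\mathrm{Lock}[\varphi](v_1,\dots,v_T;y;x)=\begin{cases}\varphi(x)&\text{if }v_1,\dots,v_T\text{ is a path and }y_i=\varphi(v_i)\text{ for all }i,\\ \bot&\text{otherwise.}\end{cases}$$
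Let $\mathrm{Null}$ be the circuit with the same inputs that always outputs $\bot$. All circuits obfuscated in this section are first padded to a common polynomial size. Obfuscations are encoded as strings of exactly $2^e$ bits, where $e=O(\log n)$.

Put $k=\lceil\sqrt n\rceil$, $L=2kT$ and $b=\lceil\log(4n(L+1))\rceil$. Let $B$ be the set of points whose first $b$ bits are zero, and let $\iota(x)$ be the index encoded by the next $e$ bits of $x$. For every key $K$ and every possible output $\Pi$ of $i\mathcal O(\mathrm{Lock}[F_K])$, the class $\mathcal C_n$ contains
$$f_{K,\Pi}(x)=\begin{cases}\Pi[\iota(x)]&\text{if }x\in B,\\F_K(x)&\text{otherwise.}\end{cases}$$
A random target is obtained by choosing $K$ and the obfuscator's coins at random.

### 4.2 Uniform Distribution Algorithms Cannot Learn $\mathcal C$

We first show that the function inside the lock may be changed at points whose labels are not revealed.

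**Lemma 4.** *Fix a set $S$ and a polynomial-size circuit $\psi$ that vanishes on $S$. For random $K$,*
$$\big(i\mathcal O(\mathrm{Lock}[F_K]),\,F_K|_S\big)\approx\big(i\mathcal O(\mathrm{Lock}[F_K\oplus\psi]),\,F_K|_S\big).$$

*Proof.* Identify points with the integers $0,\dots,2^n-1$. Let $\psi_j(x)=\psi(x)$ for $x<j$, and $\psi_j(x)=0$ otherwise. We compare the experiments with $\psi_j$ and $\psi_{j+1}$.

If $\psi(j)=0$, the two locks are equivalent and the advantage is at most $\eta$.

If $\psi(j)=1$, then $j\notin S$. Using $K\{j\}$, build a circuit that outputs a stored bit $\beta$ at $j$ and agrees with $F_K\oplus\psi_j$ elsewhere. For $\beta=F_K(j)$ it computes $F_K\oplus\psi_j$, and for $\beta=F_K(j)\oplus1$ it computes $F_K\oplus\psi_{j+1}$. The labels on $S$ can also be computed from $K\{j\}$. Passing to these circuits costs $2\eta$, and switching $\beta$ costs $2\eta$ by punctured security.

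The total advantage is at most $2^{n+2}\eta\le2^{-n}$. ∎

**Lemma 5.** *Let $U$ be a uniformly random list of $m^*=\lfloor2^n(\frac1n+\frac1{16n^2})\rfloor$ distinct points. Then*
$$\big(i\mathcal O(\mathrm{Lock}[F_K]),U,F_K|_U\big)\approx\big(i\mathcal O(\mathrm{Null}),U,F_K|_U\big).$$

*Proof.* Choose a multiple $p$ of $2^{-c}$ in $[\frac1n+\frac1{8n^2},\frac1n+\frac1{4n^2}]$. By a Chernoff bound, a $p$-random set $S$ has at least $m^*$ points except with probability $2^{-n}$, and $U$ can then be drawn from $S$. It therefore suffices to prove the claim with $S$ in place of $U$. In every hybrid below, the distinguisher receives an obfuscated circuit, the set $S$ written out in full, and $F_K|_S$.

*Hybrid 1: give $S$ a short description.* Let $G$ be a pseudorandom function and $H$ a $T$-wise independent function, both with $c$-bit outputs. Reading these outputs as integers, put
$$S=\{x:G(x)\oplus H(x)<p2^c\}.$$
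The security of $G$ makes this indistinguishable from the original experiment. The events $x\in S$ are exactly $T$-wise independent, each with probability $p$.

Independently, choose a $T$-wise independent function $\xi:\{0,1\}^n\to\mathbb F_2^\lambda$ with uniform values and a polynomial-size circuit. Put $\xi_S(x)=0$ for $x\in S$, and $\xi_S(x)=\xi(x)$ otherwise. Call $(S,\xi)$ *good* if, for every path $v_1,\dots,v_T$, the span of $\xi_S(v_1),\dots,\xi_S(v_T)$ has codimension less than $c$.

We claim that $(S,\xi)$ is good except with probability $2^{-n}$. There are at most $2^nn(n-1)^{T-2}\le2^n(n-1)^T$ paths and at most $2^{\lambda c}$ subspaces of codimension $c$. For a fixed path and subspace, all $T$ vectors lie in the subspace with probability at most $(p+2^{-c})^T$. Moreover,
$$(n-1)(p+2^{-c})\le(n-1)\Big(\frac1n+\frac1{2n^2}\Big)\le1-\frac1{2n}.$$
The union bound gives $2^{n+\lambda c}\exp(-T/(2n))\le2^{-n}$, as claimed.

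*Hybrid 2: embed the secret.* Independently draw $(s,D,D_0)$ from Lemma 1, and obfuscate $\mathrm{Lock}[\varphi]$ for
$$\varphi(x)=F_K(x)\oplus\langle\xi_S(x),s\rangle .$$
Lemma 4, applied for each fixed $G,H,\xi,s$, shows that this is indistinguishable from Hybrid 1.

*Hybrid 3: use the secret only through $D$.* Obfuscate the circuit that acts as follows on input $(v_1,\dots,v_T;y;x)$.

1. If $v_1,\dots,v_T$ is not a path, output $\bot$.
2. Solve the linear system $\langle\xi_S(v_i),s'\rangle=y_i\oplus F_K(v_i)$, $1\le i\le T$, for $s'$. If it has more than $2^c$ solutions, output $\bot$.
3. If $D$ accepts some solution, output $F_K(x)\oplus\langle\xi_S(x),s'\rangle$ for the first such $s'$. Otherwise output $\bot$.

This circuit has polynomial size because $2^c=O(n^2)$.

Suppose that $(S,\xi)$ is good and $D$ accepts exactly $s$. Then the system never has too many solutions, and $s$ is a solution precisely when $y_i=\varphi(v_i)$ for all $i$. The circuit is thus equivalent to $\mathrm{Lock}[\varphi]$. So Hybrids 2 and 3 can be distinguished with advantage at most $\eta+2\cdot2^{-n}$.

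*Hybrid 4: close the lock.* Hybrid 3 depends on $s$ only through $D$, so Lemma 1 lets us replace $D$ by $D_0$.

Except with probability $2^{-n}$, the circuit is now equivalent to $\mathrm{Null}$, and we may obfuscate $\mathrm{Null}$ instead. Finally, the security of $G$ lets us restore a truly $p$-random $S$. ∎

**Lemma 6.** *Part 2 of Theorem 1 holds for $\mathcal C$.*

*Proof.* In case (ii), give the learner all the answers of the incomplete oracle in advance. In either case, add a uniform test point $x^*$.

Except with probability $2^{-n}$, the experiment involves at most $m^*$ distinct points. Their joint distribution is invariant under every permutation of $\{0,1\}^n$. A distinguisher can therefore generate them from $U$: it draws dummy points from the right distribution and renames the distinct ones using successive entries of $U$. It labels points in $B$ using the given obfuscation, and other points using $F_K|_U$. It then runs the learner and tests whether the hypothesis $h$ satisfies $h(x^*)=F_K(x^*)$.

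By Lemma 5, replacing the obfuscation by $i\mathcal O(\mathrm{Null})$ changes the probability of this event by $O(2^{-n})$. We may then replace $F_K$ by a random function at cost $\eta$. The point $x^*$ is among the learner's points with probability at most $1/n+2^{-n/2}$, and otherwise its value is an independent fair bit. Hence, in the real experiment,
$$\Pr[h(x^*)=F_K(x^*)]\le\frac12+\frac1{2n}+O(2^{-n/2}).$$
The target differs from $F_K$ only on $B$, which has measure at most $1/(4n)$. The lemma follows. ∎

### 4.3 Random Walk Algorithms Can Learn $\mathcal C$

**Lemma 7.** *Part 1 of Theorem 1 holds for $\mathcal C$.*

*Proof.* Using Fact 1, draw uniform examples until every bit of $\Pi$ has been seen. Each bit appears with probability $2^{-b-e}=1/\mathrm{poly}(n)$, so this takes expected polynomial time.

Next, draw stationary $L$-step walks until one of them, $X$, avoids $B$ and has $X_s\ne X_t$ whenever $t-s\ge2k$. By Fact 2, each attempt fails with probability at most
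$$\frac1{4n}+(L+1)^2(48k/n)^{k/2}<\frac12 .$$

Let $t_1$ be the last time at which $X$ visits $X_0$, and let $t_{j+1}$ be the last time at which it visits $X_{t_j+1}$. Then $t_1<2k$ and $t_{j+1}\le t_j+2k$, so $t_1,\dots,t_T$ are all defined. The points $X_{t_1},\dots,X_{t_T}$ form a path, and their labels are values of $F_K$.

Hardwiring this path and its labels into $\Pi$ gives a circuit for $F_K$. Together with the string $\Pi$, it gives a circuit for $f_{K,\Pi}$. The expected running time is polynomial, and Markov's inequality completes the proof. ∎

Lemmas 6 and 7 prove Theorem 1.

## 5 Simulating a Walk Above the Threshold

Theorem 2 rests on the following statement, which does not mention labels.

**Theorem 4.** *Fix a rational $\gamma\in(0,1]$, and let $S$ be a $p$-random set with $p=(1+\gamma)/n$. There is an algorithm that, given membership access to $S$ and an integer $n\le M\le2^{n^{1/6}}$, runs in time $\mathrm{poly}(M)$ and either fails or outputs a walk $x_0,\dots,x_{M-1}$ contained in $S$. Over the choice of $S$ and the algorithm's coins, the output is within $1/M$ of a stationary random walk.*

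Moving to a random neighbour in $S$ does not work. A typical vertex has only a constant number of such neighbours, so that walk backtracks with constant probability rather than $1/n$.

Instead we look $k=O(\log M)$ steps ahead. We pretend that the next $k$ steps of a true random walk have been planted in $S$, sample them from their posterior distribution, and keep only the first. The pretence can be maintained because planting one further step is almost undetectable.

### 5.1 Tame Walks

Put
$$z=\frac1p,\qquad\theta=\frac1{1+\gamma/2},\qquad C=\Big\lceil\frac{8\log M}{\log n}\Big\rceil,\qquad k=2C+\Big\lceil\frac{46\log M}{\log(1/\theta)}\Big\rceil .$$
Then $M^8\le n^C\le M^9$, $\;46\log M\le k\le n^{1/5}$ and $2^k=\mathrm{poly}(M)$.

A walk is *tame* if at most $C$ of its steps flip a coordinate that was flipped earlier. A random walk with at most $3k$ steps fails to be tame with probability at most
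$$(9k^2/n)^C\le n^{-C/2}\le M^{-4}.\tag{1}$$

**Fact 3.** *A tame $\ell$-step walk $w$ has at least $\ell+1-C$ vertices, and $\mathrm{dist}(w_0,w_\ell)\ge\ell-2C$. All but at most $4C$ of its vertices have at most two neighbours in $R(w)$.*

*Proof.* Flipping a new coordinate reaches a new vertex, which gives the first claim. At most $2C$ steps use a coordinate that is flipped more than once, which gives the second.

Suppose that $w_s$ is not an endpoint of any such step. Every later vertex differs from $w_s$ in the coordinate flipped just after time $s$, so the only later vertex adjacent to $w_s$ is $w_{s+1}$. Likewise, the only earlier one is $w_{s-1}$. ∎

The next lemma is where we use $pn>1$.

**Lemma 8.** *Let $R$ be the vertex set of a tame walk with at most $3k$ steps, and let $u,v\in R$. Let $R'$ be the vertex set of a $k$-step random walk from $v$. Then*
$$\mathbb E\big[z^{|R\cap R'|}\,\mathbf 1[u\in R']\big]\le M^{38}\,\theta^{\mathrm{dist}(u,v)}.$$

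*Proof.* Let $G(x,y)$ be the probability that a $k$-step random walk from $x$ visits $y$, and let $d=\mathrm{dist}(x,y)$. Such a walk must flip $d$ specified coordinates, so $G(x,y)\le(k/n)^d$. For $d=1$, conditioning on the first step gives $G(x,y)\le1/n+(k/n)^2$. Therefore
$$zG(x,y)\le\theta\quad\text{if }d=1,\qquad zG(x,y)\le\theta^d\cdot\frac{4k^2}n\quad\text{if }d\ge2.\tag{2}$$

List $R\cap R'$ in order of first visit by the random walk, as $v=x_0,x_1,\dots,x_j$. By the strong Markov property, a given list occurs with probability at most $\prod_iG(x_{i-1},x_i)$. Call a consecutive pair at distance at least 2 a *jump*. By (2) and the triangle inequality, a list that contains $u$ and has $J$ jumps contributes at most
$$z\,\theta^{\mathrm{dist}(u,v)}(4k^2/n)^J$$
to the expectation.

We now count lists. Put $r=3k+1\ge|R|$, and call a vertex *exceptional* if it has more than two neighbours in $R$. The jumps cut a list into $J+1$ runs. The list is determined by:

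- its length (at most $r$ choices);
- the position and landing vertex of each jump (at most $r^{2J}$ choices);
- a successor for each exceptional vertex (at most $r^{4C}$ choices, by Fact 3);
- the first move of each run that starts at a non-exceptional vertex (at most $2^{J+1}$ choices).

Indeed, the listed vertices are distinct, so a run that enters a non-exceptional vertex from a neighbour has at most one way to continue.

Since $8r^2k^2/n\le1/2$, the expectation is at most $\theta^{\mathrm{dist}(u,v)}$ times
$$2z\,r^{4C+1}\sum_{J\ge0}(8r^2k^2/n)^J\le4n\,r^{4C+1}\le n^{4C+2}\le M^{38}.\qquad∎$$

### 5.2 Planted Walks Are Undetectable

Fix a set $A$. For any set $R$, the law of $S\cup A\cup R$ has density
$$\rho_R=z^{|R\setminus A|}\,\mathbf 1[R\setminus A\subseteq S]\tag{3}$$
with respect to the law of $S\cup A$. These densities satisfy
$$\mathbb E_S[\rho_R]=1,\qquad\mathbb E_S[\rho_R\rho_{R'}]=z^{|(R\cap R')\setminus A|}.\tag{4}$$

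**Lemma 9.** *Fix a set $A$ and a point $v$. Let $W$ be a $k$-step random walk from $v$, independent of $S$. Put $R=R(W)$ and $R_-=\{W_0,\dots,W_{k-1}\}$. Then $S\cup A\cup R$ and $S\cup A\cup R_-$ are within $2M^{-4}$ in distribution.*

*Proof.* Put $\Delta=\mathbb E_W[\mathbf 1[W\text{ tame}](\rho_R-\rho_{R_-})]$. By (1) and Cauchy–Schwarz, the distance is at most $M^{-4}+\frac12(\mathbb E_S\Delta^2)^{1/2}$.

Let $W'$ be an independent copy of $W$, and write $\Psi(P,Q)=z^{|(P\cap Q)\setminus A|}$. By (4), $\mathbb E_S\Delta^2$ is the expectation of
$$\mathbf 1[W,W'\text{ tame}]\,\big(\Psi(R,R')-\Psi(R_-,R')-\Psi(R,R'_-)+\Psi(R_-,R'_-)\big).$$
If $W_k\notin R'$, the four terms cancel in pairs. Otherwise their sum is at most $z^{|R\cap R'|}$, because $\Psi(R_-,R'_-)\le\Psi(R_-,R')$.

For each tame $W$, apply Lemma 8 with $u=W_k$. By Fact 3,
$$\mathbb E_S\Delta^2\le M^{38}\theta^{k-2C}\le M^{-8}.\qquad∎$$

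**Lemma 10.** *Let $V=(v_1,\dots,v_N)$ consist of $N=M^{47}$ independent uniform points. Let $W$ be a $k$-step random walk from $v_I$, where $I$ is a uniform index, and let all of these be independent of $S$. Then $(V,S\cup R(W))$ and $(V,S)$ are within $2M^{-4}$ in distribution.*

*Proof.* Take $A=\emptyset$. Let $Y_i$ be the average of $\mathbf 1[w\text{ tame}]\,\rho_{R(w)}$ over all $k$-step walks $w$ from $v_i$, and put $Y=\frac1N\sum_iY_i$. Let $q\le M^{-4}$ be the probability that a $k$-step random walk is not tame. Then $\mathbb EY_i=1-q$, and the density of the first distribution with respect to the second is $Y$ plus a nonnegative term of mean $q$.

By (4) and Lemma 8 with $u=v$, we have $\mathbb EY_i^2\le M^{38}$. Two independent stationary $k$-step walks intersect with probability at most $(k+1)^22^{-n}$. So for $i\ne j$,
$$\mathbb E[Y_iY_j]\le(1-q)^2+(k+1)^22^{-n}z^{k+1}\le(1-q)^2+2^{-n/2}.$$
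Hence $\mathrm{Var}\,Y\le M^{-9}+2^{-n/2}\le M^{-8}$, and the distance is at most $q+\frac12\sqrt{\mathrm{Var}\,Y}\le2M^{-4}$. ∎

### 5.3 The Sampler

The algorithm performs the following start, and then $M-1$ steps.

- **Start.** Draw $V$ as in Lemma 10. List the pairs $(i,w)$ in which $w$ is a tame $k$-step walk from $v_i$ contained in $S$. Choose one with probability proportional to $z^{|R(w)|}$, and set $x_0=v_i$.
- **Step.** Given $x_0,\dots,x_t$, list the tame $k$-step walks $w$ from $x_t$ contained in $S$. Choose one with probability proportional to $z^{|R(w)\setminus\{x_0,\dots,x_t\}|}$, and set $x_{t+1}=w_1$.

Each list is built by depth-first search through the tame walks in $S$ with at most $k$ steps. The algorithm fails if a list is empty, or if building it exceeds a *budget* of $2^kM^{61}$ such walks. Its running time is therefore $\mathrm{poly}(M)$.

*Proof of Theorem 4.* Let $X$ be a stationary random walk independent of $S$, and let $\mu_t$ be the law of
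$$(X_0,\dots,X_t,\;S_t),\qquad\text{where }S_t=S\cup\{X_0,\dots,X_{t+k}\}.$$
We show by induction that, for $t<M$, the law of $(x_0,\dots,x_t,S)$ is within $6(t+1)M^{-4}$ of $\mu_t$.

*The start.* By Fact 3, for $j\le k$ the expected number of tame $j$-step walks in $S$ from a given point is at most $n^jp^{j-C}\le2^kM^9$. Summing over $j$ and the $N$ starting points gives at most $2^kM^{57}$. So the budget is exceeded with probability at most $M^{-4}$, and we may remove it at this cost.

Next, replace $(V,S)$ by the planted pair of Lemma 10, at cost $2M^{-4}$. By (3) and Bayes' rule, the start now samples from the posterior of $(I,W)$ conditioned on tameness. Conditioning a distribution on an event moves it by the probability of the complement. By (1), this probability averages to at most $M^{-4}$. Without the conditioning, the result has law exactly $\mu_0$. The total cost is $4M^{-4}$.

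*A step.* It suffices to show that a step applied to a sample from $\mu_t$ gives a distribution within $6M^{-4}$ of $\mu_{t+1}$.

First we bound the search. Let $R$ be the vertex set of the segment $X_{\max(0,t-2k)},\dots,X_{t+k}$. By (1) and Fact 2, except with probability
$$M^{-4}+M(48k/n)^{k/2}\le2M^{-4},$$
this segment is tame and all earlier points of $X$ are at distance more than $k$ from $X_t$. Fix such an $X$. A walk $w$ from $X_t$ with $j\le k$ steps lies in $S_t$ with probability $p^{|R(w)|}z^{|R\cap R(w)|}$. By Fact 3 and Lemma 8 with $u=v=X_t$, the expected number of tame $j$-step walks from $X_t$ in $S_t$ is at most
$$n^jp^{j-C}M^{38}\le2^kM^{47}.$$
By Markov's inequality, removing the budget costs at most $3M^{-4}$ in all.

Now apply (3) with $A=\{X_0,\dots,X_t\}$. It shows that the step samples from the posterior of $(X_t,\dots,X_{t+k})$ given $(X_0,\dots,X_t,S_t)$, conditioned on tameness. As before, dropping the conditioning costs at most $M^{-4}$. The result then has exactly the law of
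$$(X_0,\dots,X_{t+1},\;S_t).$$
Finally, condition on $X_0,\dots,X_{t+1}$ and apply Lemma 9 with $A=\{X_0,\dots,X_{t+1}\}$ and $v=X_{t+1}$. This replaces $S_t$ by $S_{t+1}$ at cost $2M^{-4}$, and completes the induction.

The output is thus within $6M^{-3}$ of a stationary random walk. This leaves ample room to implement the weighted choices with finite precision. ∎

### 5.4 Proof of Theorem 2

Since examples and answers can be discarded at random, we may assume that $\gamma$ is rational and at most 1. Consider a Random Walk learner for $\mathcal C$ with parameters $\epsilon$ and $\delta/2$. Let $M$ be the maximum of $n$, $\lceil4/\delta\rceil$ and its running time bound. Our restriction on $\epsilon$ and $\delta$ ensures that $M\le2^{n^{1/6}}$.

For (ii), let $S$ be the set on which the incomplete oracle answers. Run the sampler of Theorem 4, obtain the labels of its walk from the oracle, and pass the labelled walk to the learner. The failure probability is at most $\delta/2+1/M\le3\delta/4$.

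For (i), put $p=(1+\gamma/2)/n$. Draw $\nu\sim\mathrm{Bin}(2^n,p)$, and let $S$ consist of the first $\nu$ distinct example points. With an unlimited supply of examples, $S$ would be exactly $p$-random.

Among $m=\lfloor(1+\gamma)2^n/n\rfloor$ examples, the number of repetitions is dominated by $\mathrm{Bin}(m,2/n)$. By Chernoff bounds, except with probability $2^{-n}\le\delta/4$, there are at most $3m/n$ repetitions and $\nu\le(1+3\gamma/4)2^n/n$. In that case the $m$ examples suffice. We store $S$ and its labels in a table, in time $2^n\mathrm{poly}(n)$, and proceed as in (ii) with $\gamma/2$ in place of $\gamma$. ∎

We leave open whether one-way functions alone suffice to reach $2^n/n$.
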